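\documentclass[11pt]{article}

\usepackage{geometry,amsmath,amsthm,amssymb,natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\e}{{\rm e}}

\title{An elementary proof of Tsukuda's error bounds\\
for the length of a Ewens partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K$ be the length of a Ewens partition with sample size $n\geq2$ and parameter $\theta>0$, and let $\sigma_0$ be its standard deviation.
Tsukuda (2019) bounded the uniform error of the normal approximation to $K$ from above by the Berry--Esseen theorem with constant $0.5591$, and from below by an inequality of Hall and Barbour.
This paper gives a short proof that uses neither result.
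We show directly that the error is at most $0.27/\sigma_0+0.75/\sigma_0^3$ and, if $\sigma_0\geq1$, at least $1/(8.27\sigma_0)$.
Both of Tsukuda's theorems follow under their original assumptions, the first with constant $0.54$ and the second without its negative remainder term.
\end{abstract}

\section{Introduction}

For $\theta>0$ and a positive integer $n$, write $(\theta)_n=\theta(\theta+1)\cdots(\theta+n-1)=\sum_{x=1}^n\bar s(n,x)\theta^x$.
The length, or number of blocks, of a Ewens partition is the random variable $K$ with
\begin{equation}\label{law}
\PP(K=x)=\frac{\bar s(n,x)\theta^x}{(\theta)_n}\quad(x=1,\ldots,n).
\end{equation}
In the genetic model of \cite{Ewens}, it counts the distinct alleles in a sample.
Its mean $\mu_0$ and variance $\sigma_0^2$ are approximated by
\[
\mu_T=\theta\log\left(1+\frac n\theta\right)
\quad\text{and}\quad
\sigma_T^2=\theta\left\{\log\left(1+\frac n\theta\right)-\frac{n}{n+\theta}\right\}.
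\]
We write $F_{n,\theta}$ and $G_{n,\theta}$ for the distribution functions of $(K-\mu_0)/\sigma_0$ and $(K-\mu_T)/\sigma_T$, $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\|\cdot\|_\infty$ for the supremum norm on $\mathbb R$.

For fixed $\theta$, the asymptotic normality of $K$ was shown by \cite{Watterson}, and \cite{Ts17} treated a parameter that grows with $n$.
Upper and lower bounds for $\|F_{n,\theta}-\Phi\|_\infty$ were then given by \citet[Theorems 2.1 and 2.4]{Ts19}.
That proof writes $K$ as a sum of independent Bernoulli variables, estimates four sums of moments, and applies two general theorems: the Berry--Esseen inequality with the constant $0.5591$ of \cite{Ty12}, and the reverse inequality of \cite{HB}.

The shortest earlier route to the order of the error that we know is that of \citet[inequality (17) in the arXiv version]{MS}.
They observed that, for any sum of independent Bernoulli variables with variance $\sigma^2>0$, the error lies between $1/(2\sqrt{1+12\sigma^2})$ and $0.5583/\sigma$.
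This already shows that the order is $1/\sigma_0$ whenever $\sigma_0\to\infty$.
Their lower bound is elementary, but their upper bound again quotes the general Berry--Esseen theorem.
Short proofs of that theorem, such as those of \cite{Ve}, leave the constant unspecified, and constants of the size needed here have been obtained with the help of numerical computation; see \cite{Ty09}.

The purpose of this paper is to prove both of Tsukuda's theorems, including the numerical constant, without any general theorem on normal approximation.
Since $K$ is integer-valued, its distribution function has an exact inversion formula at half-integers, so no smoothing inequality is needed for the upper bound.
The distribution function is also constant between integers, and this alone gives the lower bound.
Both bounds involve only the variance, so sums of higher moments need not be estimated.

The individual devices are known.
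Inversion at half-integers is classical; see \citet[Chapter VII]{Us} and, for unequal success probabilities, \cite{Ne}.
The estimate \eqref{one} for a single summand is a special case of \citet[Theorem 3, Lemmas 3 and 4]{Ty09}, which uses the zero bias transformation of \cite{GR}; we prove this case in a few lines.
The argument for the lower bound appears, for example, in \citet[Observation 11.1]{MiS}.
Our contribution is to combine the first two devices through one estimate, Lemma~\ref{lem:cf}, which holds on the whole range of integration and is accurate enough to give the required constant by hand.

\subsection{Notation and asymptotic regimes}

Throughout, $n\geq2$ and $\theta>0$, so that $\sigma_0>0$.
Put $a=\theta/(n+\theta)$, $r=1-a$ and
\begin{align*}
\beta_T&=\theta\left(\log\frac1a-\frac53+3a-2a^2+\frac23a^3\right),
& V_-&=\sigma_T^2+\frac r2-1,\\
\kappa_T&=\theta\left(\log\frac1a-2+3a-a^2\right),
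& V_+&=\sigma_T^2+r.
\end{align*}
In this notation, the four quantities in the theorems of \cite{Ts19} are
\[
\gamma_1=\frac{\beta_T+4+r}{V_-^{3/2}},\quad
\gamma_2=\frac{\kappa_T-3+r/2}{V_+^{3/2}},\quad
\gamma_3=\frac{\theta r^3/3+2}{V_-^2},\quad
\gamma_4=\frac{-\kappa_T-2-r}{V_+^{3/2}},
\]
where $\gamma_1$ and $\gamma_3$ are used only when $V_->0$.

In asymptotic statements, $n\to\infty$ and $\theta$ is a nondecreasing function of $n$.
We keep the names used in \cite{Ts19}:
\begin{itemize}
\item Case A: $n/\theta\to\infty$;
\item Case B: $n/\theta\to c\in(0,\infty)$;
\item Case C1: $n/\theta\to0$ and $n^2/\theta\to\infty$.
\end{itemize}
The function $\log(1+x)-x/(1+x)$ is positive for $x>0$, and it is asymptotic to $\log x$ as $x\to\infty$ and to $x^2/2$ as $x\to0$.
Hence
\begin{equation}\label{regimes}
\sigma_T^2\asymp
\begin{cases}
\theta\log(n/\theta)&\text{(Case A)},\\
\theta&\text{(Case B)},\\
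n^2/\theta&\text{(Case C1)},
\end{cases}
\end{equation}
and $\sigma_T\to\infty$ in each case.

\section{Main results}\label{sec:main}

We state two theorems, each followed by its asymptotic consequence.
They are proved in Section~\ref{sec:proofs}.

\subsection{The upper error bound}\label{ss:upper}

\begin{thm}\label{thm:upper}
For all $n\geq2$ and $\theta>0$,
\begin{equation}\label{upper}
\|F_{n,\theta}-\Phi\|_\infty\leq\frac{0.27}{\sigma_0}+\frac{0.75}{\sigma_0^3}.
\end{equation}
In particular, if $V_->0$, then $\|F_{n,\theta}-\Phi\|_\infty\leq0.54\,\gamma_1$.
\end{thm}

\begin{rem}
Theorem 2.1 of \cite{Ts19} asserts that, when $V_->0$, the error is at most $C\gamma_1$ with a constant $C\leq0.5591$.
There, $C$ comes from the general Berry--Esseen theorem.
Our value $C=0.54$ comes from the special form of $K$, and implies nothing about the constant in that general theorem.
\end{rem}

\begin{cor}\label{cor:upper}
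If $\sigma_T\to\infty$, then $\|F_{n,\theta}-\Phi\|_\infty$ and $\|G_{n,\theta}-\Phi\|_\infty$ are $O(1/\sigma_T)$.
\end{cor}

\subsection{The lower error bound and the decay rate}\label{ss:lower}

\begin{thm}\label{thm:lower}
Let $D=2\sqrt{2\pi\e}=8.265\cdots$.
If $\sigma_0\geq1$, then
\[
\|F_{n,\theta}-\Phi\|_\infty\geq\frac1{D\sigma_0}\geq\frac{\max(\gamma_2,\gamma_4)}{D}.
\]
If $\sigma_T\geq1$, then $\|G_{n,\theta}-\Phi\|_\infty\geq1/(D\sigma_T)$.
\end{thm}

\begin{rem}
Theorem 2.4 of \cite{Ts19} assumes $V_->0$ and $\sigma_0\geq1$.
It gives the lower bound $\gamma_2/D-\gamma_3$ when $\gamma_2>0$, and $\gamma_4/D-\gamma_3$ when $\gamma_4>0$, for an unspecified constant $D$.
As $\gamma_3>0$, Theorem~\ref{thm:lower} contains both parts.
Appendix~\ref{app:D} shows that our $D$ is no larger than the constant used there.
\end{rem}

\begin{cor}\label{cor:rate}
If $\sigma_T\to\infty$, then both errors have exact order $1/\sigma_T$.
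In particular,
\[
\|F_{n,\theta}-\Phi\|_\infty\asymp\|G_{n,\theta}-\Phi\|_\infty\asymp
\begin{cases}
1/\sqrt{\theta\log(n/\theta)}&\text{\rm(Case A)},\\
1/\sqrt\theta&\text{\rm(Case B)},\\
1/\sqrt{n^2/\theta}&\text{\rm(Case C1)}.
\end{cases}
\]
\end{cor}

\section{Preliminary results}

\subsection{The Bernoulli representation}

For $x\geq0$, let $p(x)=\theta/(\theta+x)$ and $v(x)=p(x)\{1-p(x)\}$.
By \eqref{law},
\[
\E[z^K]=\frac{(\theta z)_n}{(\theta)_n}=\prod_{j=0}^{n-1}\{1-p(j)+p(j)z\}.
\]
This is the well-known fact that $K$ is distributed as a sum of independent Bernoulli variables with means $p(0),\ldots,p(n-1)$.
In particular, $\mu_0=\sum_{j=0}^{n-1}p(j)$ and $\sigma_0^2=\sum_{j=0}^{n-1}v(j)$.

\subsection{Evaluations for the mean and variance}

\begin{lem}\label{lem:mom}
(i) $\beta_T\geq\sigma_T^2/2$ and $|\kappa_T|\leq\sigma_T^2$.

(ii) $|\mu_0-\mu_T|\leq1$ and $|\sigma_0^2-\sigma_T^2|\leq\min(r,1/4)$.
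In particular, $V_-\leq\sigma_0^2\leq V_+$.
\end{lem}

\begin{proof}
Taking $p\in[a,1]$ as the variable of integration, with $dx=-\theta\,dp/p^2$, we find
\[
\mu_T=\int_0^np\,dx,\quad
\sigma_T^2=\int_0^nv\,dx,\quad
\beta_T=\int_0^nv(1-2v)\,dx,\quad
\kappa_T=\int_0^nv(1-2p)\,dx.
\]
Thus (i) follows from $v\leq1/4$ and $|1-2p|\leq1$.
For (ii), let $h$ be $p$ or $v$. Then
\[
\int_0^nh(x)\,dx-\sum_{j=0}^{n-1}h(j)=\int_0^n(\lceil x\rceil-x)h'(x)\,dx.
\]
Since $h$ is nonnegative and unimodal, the positive and negative parts of $h'$ each have integral at most $\max_{[0,n]}h$.
The right-hand side is therefore at most $\max_{[0,n]}h$ in absolute value.
Finally, $p\leq1$ and $v\leq\min(1-p,1/4)\leq\min(r,1/4)$ on $[0,n]$.
\end{proof}

\subsection{An evaluation for the characteristic function}

For $0<t\leq\pi$, put $u=u(t)=2\sin(t/2)$, so that $2t/\pi\leq u\leq\min(t,2)$.
Let $f(t)=\E[\e^{it(K-\mu_0)}]$ and $g(t)=\e^{-\sigma_0^2t^2/2}$.

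\begin{lem}\label{lem:cf}
For $0<t\leq\pi$,
\[
|f(t)-g(t)|\leq\frac{\sigma_0^2t^3}{6}\,\e^{-\sigma_0^2u^2/2}.
\]
\end{lem}

\begin{proof}
Fix $j$, abbreviate $p=p(j)$, $q=1-p$, $v=pq$, and set
\[
f_j(t)=q\e^{-ipt}+p\e^{iqt},\qquad g_j(t)=\e^{-vt^2/2}.
\]
Let $U$ be uniform on $[0,1]$, and let $\xi$ be the indicator of $\{U>q\}$. Then
\[
f_j(t)=\E[\e^{it(\xi-p)}],\qquad
f_j'(t)=iv(\e^{iqt}-\e^{-ipt})=-vt\,\E[\e^{it(U-p)}],
\]
and $\E|\xi-U|=(p^2+q^2)/2=(1-2v)/2$.
Hence $|f_j'(t)+vtf_j(t)|\leq v(1-2v)t^2/2$.
Integrating the derivative of $f_j/g_j$ gives
\begin{equation}\label{one}
|f_j(t)-g_j(t)|
=\left|\int_0^t\e^{-v(t^2-s^2)/2}\{f_j'(s)+vsf_j(s)\}\,ds\right|
\leq\frac{vt^3}{6}(1-2v).
\end{equation}
Now each of the three numbers
\[
|f_j(t)|=\sqrt{1-vu^2},\qquad g_j(t),\qquad 1-2v
\]
is at most $\e^{-vu^2/2}$, because $1-y\leq\e^{-y}$ and $u\leq\min(t,2)$.
Since $f=\prod_jf_j$ and $g=\prod_jg_j$, replacing one factor at a time yields
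\[
|f-g|\leq\sum_j|f_j-g_j|\prod_{k<j}|f_k|\prod_{k>j}g_k
\leq\sum_j\frac{v(j)t^3}{6}\,\e^{-\sigma_0^2u^2/2}.\qedhere
\]
\end{proof}

We shall also need two inequalities for $u$.

\begin{lem}\label{lem:sin}
For $0<t\leq\pi$,
\[
0\leq\frac1u-\frac1t\leq\frac t{\pi^2}
\qquad\text{and}\qquad
\frac{t^3}{u}\leq u^2u'+\frac{t^4}{3}.
\]
\end{lem}

\begin{proof}
From $y-\sin y\leq y^3/6$ $(y\geq0)$ we have $t-u\leq t^3/24$, so $(t-u)/(tu)\leq\pi t/48\leq t/\pi^2$.
This proves the first claim and gives $t^3/u\leq t^2+t^4/8$.
As $u^2u'=u\sin t$, the second claim follows from
$t^2-u\sin t=t(t-u)+u(t-\sin t)\leq5t^4/24$.
\end{proof}

\section{Proofs of the results in Section \ref{sec:main}}\label{sec:proofs}

\subsection{Proofs for Subsection \ref{ss:upper}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For an integer $k\geq0$, we have $\sin\{(k+1/2)t\}/u=1/2+\sum_{l=1}^k\cos lt$. Consequently,
\[
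\frac1\pi\int_0^\pi\frac{\sin yt}{u}\,dt=\frac{\operatorname{sgn}y}{2}
\qquad(y\in\mathbb Z+1/2).
\]
Let $x\in\mathbb Z+1/2$ and $w=x-\mu_0$.
Putting $y=x-K$ and taking expectations, we obtain
\[
\PP(K\leq x)-\frac12=\frac1\pi\int_0^\pi\operatorname{Im}\{\e^{iwt}\overline{f(t)}\}\,\frac{dt}{u}.
\]
The corresponding formula for the normal distribution is
\[
\Phi\left(\frac w{\sigma_0}\right)-\frac12=\frac1\pi\int_0^\infty\operatorname{Im}\{\e^{iwt}g(t)\}\,\frac{dt}{t};
\]
indeed, both sides vanish at $w=0$ and have the same derivative in $w$.
Extend the weight $1/u$ by zero to $t>\pi$.
It then differs from $1/t$ by at most $t/\pi^2$ for all $t>0$: this is Lemma~\ref{lem:sin} for $t\leq\pi$, and is immediate for $t>\pi$.
Subtracting the two formulas therefore gives
\[
\left|\PP(K\leq x)-\Phi\left(\frac{x-\mu_0}{\sigma_0}\right)\right|
\leq\frac1\pi\int_0^\pi\frac{|f(t)-g(t)|}{u}\,dt+\frac1{\pi^3}\int_0^\infty tg(t)\,dt.
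\]
The second term equals $1/(\pi^3\sigma_0^2)$.
By Lemmas \ref{lem:cf} and \ref{lem:sin} and $u\geq2t/\pi$, the first is at most
\[
\frac{\sigma_0^2}{6\pi}\left\{\int_0^\infty u^2\e^{-\sigma_0^2u^2/2}\,du
+\frac13\int_0^\infty t^4\e^{-2\sigma_0^2t^2/\pi^2}\,dt\right\}
=\frac1{6\sqrt{2\pi}}\left\{\frac1{\sigma_0}+\frac{(\pi/2)^5}{\sigma_0^3}\right\}.
\]

For an arbitrary real $x$, replacing $x$ by $\lfloor x\rfloor+1/2$ leaves $\PP(K\leq x)$ unchanged and changes $\Phi((x-\mu_0)/\sigma_0)$ by at most $1/(2\sqrt{2\pi}\,\sigma_0)$.
Adding the three contributions, and using $\sqrt{2\pi}>5/2$, $\pi^3>30$ and $(\pi/2)^5<10$, we get
\[
\|F_{n,\theta}-\Phi\|_\infty\leq\frac4{15\sigma_0}+\frac1{30\sigma_0^2}+\frac2{3\sigma_0^3}.
\]
Since $(\sigma_0-5)^2\geq0$, the middle term is at most $1/(300\sigma_0)+1/(12\sigma_0^3)$, and \eqref{upper} follows.

If $V_->0$, then Lemma~\ref{lem:mom} gives
\[
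0.54\,\gamma_1\geq0.54\,\frac{\sigma_0^2/2-1/8+4}{\sigma_0^3}
\geq\frac{0.27}{\sigma_0}+\frac{2}{\sigma_0^3},
\]
which exceeds the right-hand side of \eqref{upper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
By Lemma~\ref{lem:mom}, $|\mu_0-\mu_T|\leq1$ and $|\sigma_0-\sigma_T|\leq1/2$.
The claim for $F_{n,\theta}$ thus follows from \eqref{upper}.
The partial derivatives of $\Phi((x-m)/s)$ in $m$ and $s$ are bounded by $1/s$ in absolute value, because $\phi(z)\leq1$ and $|z|\phi(z)\leq1$.
Hence
\[
\|G_{n,\theta}-\Phi\|_\infty\leq\|F_{n,\theta}-\Phi\|_\infty+\frac{3}{2\min(\sigma_0,\sigma_T)}
=O\left(\frac1{\sigma_T}\right).\qedhere
\]
\end{proof}

\subsection{Proofs for Subsection \ref{ss:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $m\in\mathbb R$ and $s\geq1$.
On the interval $\lfloor m\rfloor\leq x<\lfloor m\rfloor+1$, the function $\PP(K\leq x)$ is constant.
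On the same interval $|x-m|/s\leq1$, so $\Phi((x-m)/s)$ has derivative at least $\phi(1)/s$.
The difference of the two functions thus has oscillation at least $\phi(1)/s$, and
\[
\sup_{x\in\mathbb R}\left|\PP(K\leq x)-\Phi\left(\frac{x-m}{s}\right)\right|
\geq\frac{\phi(1)}{2s}=\frac1{Ds}.
\]
Apply this with $(m,s)=(\mu_0,\sigma_0)$ and with $(m,s)=(\mu_T,\sigma_T)$.
The remaining inequality follows from Lemma~\ref{lem:mom}:
\[
\max(\gamma_2,\gamma_4)\leq\frac{|\kappa_T|}{V_+^{3/2}}\leq\frac1{V_+^{1/2}}\leq\frac1{\sigma_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Combine Corollary~\ref{cor:upper}, Theorem~\ref{thm:lower} and $|\sigma_0-\sigma_T|\leq1/2$, and then use \eqref{regimes}.
\end{proof}

\section{Concluding remarks}

The lower bound of \cite{Ts19} is driven by the third central moment.
For that reason it gives no decay rate in Case B at $c=2.16258\cdots$, where $\kappa_T/\theta\to0$.
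That case and the decay rate of $\|G_{n,\theta}-\Phi\|_\infty$ were left open there, and Corollary~\ref{cor:rate} covers both.
As noted in the Introduction, the first can also be read off from \cite{MS}.

The proof of \eqref{upper} does not use the particular values $p(j)$.
The same bound therefore holds for every finite sum of independent Bernoulli variables with variance $\sigma_0^2>0$.

\appendix
\section{Comparison with the constant of Hall and Barbour}\label{app:D}

This appendix is not used in the proofs above.
The constant in Theorem 2.4 of \cite{Ts19}, say $D'$, is taken from the inequality of \cite{HB}.
That inequality implies that
\[
\sum_j\E[Y_j^2\,\mathbb I\{|Y_j|>1\}]\leq D'\Big\{\|H-\Phi\|_\infty+\sum_j(\E[Y_j^2])^2\Big\}
\]
for any finite family of independent centred variables $Y_j$ whose sum has variance one and distribution function $H$.
We check that this forces $D'\geq2\sqrt{2\pi\e}$.

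Let $0<\varepsilon<1$ and $m\geq2$.
Let $Y_1,\ldots,Y_m$ be normal with variance $(1-\varepsilon)/m$, and let $Y_0$ take each of the values $\pm m$ with probability $\varepsilon/(2m^2)$ and be zero otherwise.
The left-hand side is then at least $\varepsilon$, while
\[
\|H-\Phi\|_\infty
\leq\frac{\varepsilon}{m^2}+\sup_x\left|\Phi\left(\frac{x}{\sqrt{1-\varepsilon}}\right)-\Phi(x)\right|
\leq\frac{\varepsilon}{m^2}+\phi(1)\left(\frac1{\sqrt{1-\varepsilon}}-1\right).
\]
Letting $m\to\infty$ gives $\varepsilon\leq D'\{\phi(1)\varepsilon/2+O(\varepsilon^2)\}$.
Letting $\varepsilon\to0$ then gives $D'\geq2/\phi(1)=2\sqrt{2\pi\e}$.

\end{document}
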